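\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\BS}{\mathcal{B}^\ell_s}
\newcommand{\hf}{\widehat f}
\newcommand{\hE}{\widehat{\EE}}
\newcommand{\hrho}{\widehat\rho}
\newcommand{\hT}{\widehat{\calT}}
\newcommand{\hLam}{\widehat\Lambda}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\hW}{\widehat W}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hQ}{\widehat Q}
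\newcommand{\amax}{a_{\max}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A short proof for adaptive multiscale regression\\ on unknown manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the adaptive estimator of Liao, Maggioni and Vigogna for regression on an unknown $d$-dimensional manifold in $\RR^D$. It fits constant or linear functions in local principal coordinates, and selects a partition by thresholding the differences between consecutive scales. Their main theorem bounds its squared error by a multiple of $(\log n/n)^{2s/(2s+d)}$, in probability and in expectation, for functions of unknown and possibly nonuniform regularity $s$. We give a short, self-contained proof. Each local fit is a Lipschitz function of one vector of moments, so that a single Bernstein inequality yields an event on which all cells of the tree are estimated with the same accuracy. On this event the theorem follows from a deterministic bias-variance decomposition. All constants are explicit and independent of $D$.
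\end{abstract}

\section{Introduction}

Regression in high dimensions is feasible when the data have additional structure. The samples may lie on a set of small dimension, and the function may be smooth away from a few singularities. In practice neither the set nor the singularities are known, and an estimator has to learn them from the data. Its analysis must then account for random coordinates, random local fits and a random partition. In this paper we show that, for multiscale regression, one estimate controls all three.

Rates governed by the intrinsic dimension are known for local linear regression \citep{BL} and for nearest neighbors \citep{Kp}. Adaptation to nonuniform regularity was obtained by \citet{BCDDT,BCDD}, who threshold a tree of dyadic cubes in the ambient space. \citet{LMV16,LMV} achieved both properties by replacing the cubes with the cells and coordinates of geometric multi-resolution analysis \citep{ACM,LM}. Our subject is the main theorem of \citet{LMV}, a paper we refer to as LMV.

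The proof in LMV is the only one we know. It follows a scheme of \citet{BCDDT}, which also underlies the analyses of \citet{Br}, \citet{LM} and \citet{CDR}. The error is divided into four terms by taking unions and intersections of empirical and oracle trees, and a fifth term accounts for cells with too few samples. Tail bounds are derived separately for the measure, center, covariance, truncated inverse covariance and cross moment of a cell. They are then combined into bounds for the local fit, for the variance on a partition, and for the two kinds of thresholding mistakes. The tools include matrix Bernstein inequalities, a perturbation theorem for the truncated singular value decomposition, concentration for functions of sub-Gaussian vectors, and a comparison theorem for empirical norms.

Our proof has three main features.
(i) It uses \emph{one vector of moments} per cell. The local fit is Lipschitz in this vector, by an elementary computation, and no intermediate quantity needs its own tail bound.
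(ii) It uses \emph{one event}. The vector Bernstein inequality, applied on $O(n^2)$ cells, shows that all the local fits and refinement differences of the infinite tree are simultaneously accurate to order $\sqrt{\log n/n}$.
(iii) It uses \emph{two error terms}. On that event we bound bias and variance directly on the partition that the algorithm selects, with no auxiliary partitions.
We quote only the Bernstein inequality of \citet{PS} and Weyl's inequality for eigenvalues. No result of LMV is used.

The ingredients have precedents. Arguing deterministically once all coefficients are accurate is classical for orthogonal wavelet thresholding \citep{DJKP}; see \citet{LHM} for a recent use with Haar-type trees. Separating the cells of small measure and summing the small refinement differences are ideas of \citet{BCDDT}, also present in LMV. Empirical principal components were analyzed in the Frobenius norm by \citet{ZB}. Our matrix computation is the standard argument that Lipschitz functions of matrices are Lipschitz in that norm \citep{Ki}; see also \citet[Proposition 5.1]{Gi}. Our contribution is to reduce the theorem to the uniform estimate in (ii), and to derive that estimate briefly.

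After fixing notation and the statistical model, we describe the tree in Section~\ref{sec:gmra}, and the estimator and the theorem in Section~\ref{sec:reg}. The theorem is proved in Section~\ref{sec:proofs} from four short lemmas, whose proofs are in Appendix~\ref{sec:app}.

\paragraph{Notation}
For vectors, $\|\cdot\|$ is the Euclidean norm. Matrices carry the Frobenius norm $\|\cdot\|_F$, also when they appear as components of a vector. For a function $g$ we set $\|g\|^2:=\int g^2\,d\rho$ and $\|g\|_n^2:=\frac1n\sum_i g(x_i)^2$. The sample mean of $Z=Z(x,y)$ is $\hE Z:=\frac1n\sum_iZ(x_i,y_i)$. A set $I$ has indicator $\one_I$ and empirical measure $\hrho(I):=\hE\one_I$. Truncation at level $M$ is $T_M(t):=\max\{-M,\min\{t,M\}\}$.

\paragraph{Setup}
Let $\rho$ be a probability measure on a $d$-dimensional manifold $\calM\subset\RR^D$, and let $f:\calM\to\RR$ satisfy $\|f\|_\infty\le M$. We observe $n\ge2$ independent copies $(x_i,y_i)$ of $(x,y)$, where
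\[
x\sim\rho,\qquad y=f(x)+\zeta .
\]
The noise $\zeta$ is centered, independent of $x$, and sub-Gaussian: $(\EE|\zeta|^k)^{1/k}\le\sigma\sqrt k$ for $k\ge1$.

\section{Geometric multi-resolution analysis}\label{sec:gmra}

Let $\calT$ be a tree of cells of positive measure, with root $\calM$ at scale $j_{\min}$. We write $\Lambda_j$ for the set of cells at scale $j\ge j_{\min}$. A cell $I$, denoted by $C_{j,k}$ in LMV, has scale $j(I)$. Given $x\in I$, the point $x$ has mean $c_I$ and covariance $\Sigma_I$, with eigenvalues $\lambda_1^I\ge\dots\ge\lambda_D^I$. The assumptions of LMV are the following, where $\theta_1,\theta_2,\theta_3>0$ and $\theta_4\in(0,1)$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Each cell other than the root lies in a unique parent at the preceding scale, and each cell has between $1$ and $\amax$ children.
\item\label{A2} Each $\Lambda_j$ partitions $\calM$ up to null sets.
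\item\label{A3} $\#\Lambda_j\le2^{jd}/\theta_1$.
\item\label{A4} $\|x-c_I\|\le\theta_22^{-j(I)}$ for almost every $x\in I$.
\item\label{A5} $\lambda_d^I\ge\theta_32^{-2j(I)}/d$ and $\lambda_{d+1}^I\le\theta_4\lambda_d^I$.
\end{enumerate}
LMV build the tree from an independent sample and, for their theorem, take it as given and satisfying these assumptions. We do the same. After discarding a null set, \ref{A2} and \ref{A4} hold at every point.

We set $\alpha:=\theta_3/\theta_2^2$. Bounding the trace of $\Sigma_I$ by \ref{A4} and \ref{A5} shows that $\alpha\le1$. The same two assumptions prevent the mass of a cell from concentrating in one descendant, which will allow a union bound even though $\calT$ is infinite.

\begin{lemma}\label{lem:count}
We have $\max_{I\in\Lambda_j}\rho(I)\to0$ as $j\to\infty$, and at most $16n^2/\alpha^2$ cells satisfy $\rho(I)\ge1/n$.
\end{lemma}

\section{Multiscale polynomial regression}\label{sec:reg}

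Fix $\ell\in\{0,1\}$. On a cell $I$, let $\widehat\pi_I(x)\in\RR^d$ be the first $d$ principal coordinates of $x$, computed from the mean and covariance of the samples in $I$. Let $\widehat p_I$ minimize $\sum_{x_i\in I}|y_i-p(\widehat\pi_I(x_i))|^2$ among polynomials $p$ of degree at most $\ell$. The local estimator, and the estimator on a partition $\Lambda\subset\calT$, are
\[
\hf_I:=T_M[\widehat p_I\circ\widehat\pi_I]\,\one_I,\qquad \hf_\Lambda:=\sum_{I\in\Lambda}\hf_I .
\]
Ties are broken in any measurable way, and $\hf_I:=0$ if $I$ contains no sample. The oracles $f_I$ and $f_\Lambda$ are defined in the same way, with the law of $(x,y)$ in place of the sample. Since the cells of a partition are disjoint,
\begin{equation}\label{eq:bv}
\|f-\hf_\Lambda\|^2\le2\underbrace{\|f-f_\Lambda\|^2}_{\text{bias}^2}+2\underbrace{\sum_{I\in\Lambda}\|f_I-\hf_I\|^2}_{\text{variance}} .
\end{equation}
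This holds for every realization of the sample, so $\Lambda$ may depend on the data.

\subsection{Uniform partitions}

Proposition~\ref{prop:main} below shows that, with high probability, every summand of the variance is $O(\log n/n)$. By \ref{A3}, the variance on $\Lambda_j$ is then $O(2^{jd}\log n/n)$. If the bias is $O(2^{-js})$, the choice $2^{-j}\asymp(\log n/n)^{1/(2s+d)}$ gives a squared error of order $(\log n/n)^{2s/(2s+d)}$. Adaptive partitions reach this rate without knowing $s$.

\subsection{Adaptive partitions}

The effect of refining a cell is measured by
\begin{align*}
W_I&:=f_I-\sum_{J\text{ child of }I}f_J, & \Delta_I&:=\|W_I\|,\\
\hW_I&:=\hf_I-\sum_{J\text{ child of }I}\hf_J, & \hD_I&:=\|\hW_I\|_n .
\end{align*}
The functions $W_I$, $\hW_I$ and $f_I-\hf_I$ vanish outside $I$ and are bounded by $2M$.

A \emph{proper subtree} is a set of cells that contains the root and all ancestors of its members. If $\calS$ is a finite proper subtree, the cells outside $\calS$ with parent in $\calS$ form a partition $\Lambda(\calS)$, and $\#\Lambda(\calS)\le\amax\#\calS$. Given $\kappa>0$, put
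\[
\tau_n:=\kappa\sqrt{\log n/n}.
\]
Let $\hT$ be the smallest proper subtree containing every cell that has at least $d$ samples and satisfies $\hD_I\ge\tau_n$. The adaptive estimator of LMV is $\hf_{\hLam}$, where $\hLam:=\Lambda(\hT)$.

The tree $\hT$ is almost surely finite. Indeed, by Lemma~\ref{lem:count}, almost surely all sufficiently fine cells contain at most one sample. On such a cell the fits at both scales take the value $T_M(y_i)$ at that sample, so $\hD_I=0$.

For $\tau>0$, let $\calT(\tau)$ be the possibly empty set formed by the cells with $\Delta_I\ge\tau$ and their ancestors.

\begin{definition}[model class $\BS$]\label{def:B}
Let $s>0$ and $p:=2d/(2s+d)$. We write $f\in\BS$ if
\[
|f|_{\BS}^p:=\sup_{\tau>0}\tau^p\,\#\calT(\tau)<\infty .
\]
\end{definition}

\begin{definition}[quasi-orthogonality]\label{def:qo}
The function $f$ satisfies quasi-orthogonality of order $\ell$, with constant $B_0$, if for every finite proper subtree $\calS$
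\[
\Bigl\|\sum_{I\notin\calS}W_I\Bigr\|^2\le B_0\sum_{I\notin\calS}\Delta_I^2 ,
\]
the series on the left being summed scale by scale.
\end{definition}

LMV impose these two conditions uniformly over all trees satisfying \ref{A1}--\ref{A5}. We need them only for the tree in use, so their hypotheses imply ours. The next lemma is a version of their approximation bound that applies to any sufficiently large subtree, and hence to $\hT$ itself.

\begin{lemma}\label{lem:bias}
Let $f\in\BS$ satisfy quasi-orthogonality. If a finite proper subtree $\calS$ contains every cell with $\Delta_I\ge\tau$, then
\[
\|f-f_{\Lambda(\calS)}\|^2\le\frac{2B_0}{2-p}\,|f|_{\BS}^p\,\tau^{2-p}.
\]
\end{lemma}

To state the theorem we introduce the following constants, which we have not optimized:
\begin{equation}\label{eq:const}
\gamma:=\begin{cases}1&\ell=0\\(1-\theta_4)\alpha/d&\ell=1\end{cases},\qquad
K:=15000\,\frac{\amax(M+\sigma)^2}{\gamma^2M},\qquad
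C:=\frac{128\,\amax}{\alpha^2}.
\end{equation}

\begin{theorem}[Liao, Maggioni and Vigogna]\label{thm:main}
Let $\ell\in\{0,1\}$ and $\|f\|_\infty\le M$. Assume that $f$ satisfies quasi-orthogonality of order $\ell$ and belongs to $\BS$ for some $s>0$. Put
\[
\kappa_\nu:=\max\bigl\{2K\sqrt{\nu+2},\,3M\sqrt d\bigr\},\qquad
r^2:=2\Bigl(\frac{8B_0}{2-p}+\amax\Bigr)|f|_{\BS}^p\kappa^{2-p}+2\amax\kappa^2 .
\]
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item If $\nu>0$ and $\kappa\ge\kappa_\nu$, then
\[
\PP\Bigl\{\|f-\hf_{\hLam}\|>r\Bigl(\frac{\log n}{n}\Bigr)^{\frac{s}{2s+d}}\Bigr\}\le Cn^{-\nu}.
\]
\item If $\kappa\ge\kappa_1$, then
\[
\EE\|f-\hf_{\hLam}\|^2\le(r^2+8CM^2)\Bigl(\frac{\log n}{n}\Bigr)^{\frac{2s}{2s+d}}.
\]
\end{enumerate}
\end{theorem}

The threshold $\kappa_\nu$ does not depend on $s$, $|f|_{\BS}$ or $B_0$, and no constant depends on $D$ or $\theta_1$. The bound $\|f\|_\infty\le M$ is the standing assumption of Section~3 of LMV, where their theorem is stated.

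Each constant depends only on parameters listed for it in LMV, with one qualification: for $\ell=1$, our $\kappa_\nu$ shows its dependence on $\theta_4$. The proof in LMV bounds $\lambda_d^I-\lambda_{d+1}^I$ from below by $\theta_32^{-2j(I)}/(2d)$, which amounts to taking $\theta_4=1/2$. With this value we recover their list of parameters. For general $\theta_4$, the following example shows that the dependence cannot be removed from Theorem~\ref{thm:main}. It plays no role in the proof.

\begin{example}\label{ex:gap}
Let $\ell=d=1$, $M=2$, and let $\zeta$ be standard Gaussian. Take $N=2^{j_0}$, $n=N^4$, $\theta_4=1-1/n$ and $h^2=\theta_4/(12N^2)$. Let $\rho$ be uniform on $(0,1)\times\{-h,h\}$, and let $f$ be the first coordinate. For each dyadic interval $A$ of length $2^{-j}$, take as cells $A\times\{-h,h\}$ if $j\le j_0$, and $A\times\{-h\}$ and $A\times\{h\}$ if $j>j_0$. Then \ref{A1}--\ref{A5} hold with $\amax=4$, $\theta_1=1/2$, $\theta_2=1$, $\theta_3=1/12$. All $W_I$ vanish, so on this tree $B_0=1$ and $|f|_{\BS}=0$ for every $s$. Yet for any fixed $\kappa$ above an absolute constant, $\EE\|f-\hf_{\hLam}\|^2\ge n^{-3/4}/10$ when $N$ is large. This is slower than the rate for $s=2$. The verification is in Appendix~\ref{sec:app}.
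\end{example}

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:var} contains the uniform estimate, and Section~\ref{sec:thm} deduces the theorem from it. The two inequalities behind the estimate are stated in Section~\ref{sec:basic}. Dividing $y$, $\sigma$ and $\kappa$ by $M$, we may and do assume that $M=1$.

\subsection{Variance estimate}\label{sec:var}

To each cell we attach the vector
\begin{equation}\label{eq:Z}
Z_I:=\one_I(x)\,(1,\ u,\ uu^T,\ y,\ yu),\qquad u:=\frac{x-c_I}{\theta_22^{-j(I)}} .
\end{equation}
By \ref{A4}, $\|u\|\le1$ on $I$. The next result needs no assumption on $f$ other than boundedness.

\begin{proposition}\label{prop:main}
Let $\nu>0$ and $\eta:=K\sqrt{(\nu+2)\log n/n}$. With probability at least $1-Cn^{-\nu}$,
\[
\|f_I-\hf_I\|\le\eta\quad\text{and}\quad|\hD_I-\Delta_I|\le\eta\qquad\text{for all }I\in\calT .
\]
\end{proposition}

\begin{proof}
Set $\ep:=\sqrt{20(\nu+2)\log n/n}$ and $L:=3(1+\sigma)$. Call a cell \emph{heavy} if $\rho(I)\ge\ep^2$, and \emph{light} otherwise. Let $\calF$ consist of the root and the children of the heavy cells. This family is deterministic and contains every heavy cell. Every light cell lies in a light member of $\calF$, namely the coarsest light cell containing it. As $\ep^2\ge1/n$, Lemma~\ref{lem:count} gives $\#\calF\le32\amax n^2/\alpha^2$.

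We have $\|Z_I\|\le\sqrt{3+2y^2}\,\one_I(x)\le3(1+|\zeta|)\one_I(x)$ and $|W_I|\le2$. Since $\zeta$ is independent of $x$ and $k^{k/2}\le k!$, it follows that
\[
\EE\|Z_I\|^k\le k!\,L^k\rho(I),\qquad \EE\,(W_I(x)^2)^k\le4^k\Delta_I^2\qquad(k\ge2).
\]
Apply Lemma~\ref{lem:bern} to $Z_I$ and to $W_I(x)^2$. Outside an event of probability at most $4n^{-\nu-2}\#\calF\le Cn^{-\nu}$, every $I\in\calF$ satisfies
\begin{align}
\|\hE Z_I-\EE Z_I\|&\le L\ep\max\{\sqrt{\rho(I)},\ep\},\label{eq:E1}\\
\bigl|\|W_I\|_n^2-\Delta_I^2\bigr|&\le4\ep\max\{\Delta_I,\ep\}.\label{eq:E2}
\end{align}
Assume these inequalities. The first coordinate in \eqref{eq:E1}, together with $1+L\le L^2$, gives
\begin{equation}\label{eq:mass}
\hrho(I)\le L^2\max\{\rho(I),\ep^2\}\qquad(I\in\calF).
\end{equation}
We claim that for every $I\in\calT$
\begin{equation}\label{eq:claim}
\max\Bigl\{\|f_I-\hf_I\|,\ \|f_I-\hf_I\|_n,\ \bigl|\|W_I\|_n-\Delta_I\bigr|\Bigr\}\le\xi:=120\gamma^{-2}L^2\ep .
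\end{equation}

If $I$ is light, apply \eqref{eq:mass} to a light member of $\calF$ containing it. This shows that $\rho(I)$ and $\hrho(I)$ are both at most $L^2\ep^2$. Hence $f_I-\hf_I$ and $W_I$ have both norms at most $2L\ep$, and \eqref{eq:claim} holds.

If $I$ is heavy, Lemma~\ref{lem:lip} and \eqref{eq:E1} give $|f_I-\hf_I|\le120\gamma^{-2}L\ep/\sqrt{\rho(I)}$ on $I$. Since $\hrho(I)\le L^2\rho(I)$, this bounds the first two terms in \eqref{eq:claim}. Let $t$ be the third. Then $\|W_I\|_n+\Delta_I\ge\max\{\Delta_I,t\}$, so \eqref{eq:E2} yields $t\max\{\Delta_I,t\}\le4\ep\max\{\Delta_I,\ep\}$. This forces $t\le4\ep$, and the claim is proved.

Finally, the triangle inequality and \eqref{eq:claim}, applied to $I$ and to its children, give
\[
|\hD_I-\Delta_I|\le\|\hW_I-W_I\|_n+\bigl|\|W_I\|_n-\Delta_I\bigr|\le(\amax+2)\xi\le\eta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:thm}

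Write $\tau=\tau_n$, and work on the event of Proposition~\ref{prop:main}. As $\kappa\ge\kappa_\nu$, we have $\eta\le\tau/2$.

If $\Delta_I\ge2\tau$, then $\hD_I\ge\tau$. Since $\hD_I^2\le4\hrho(I)$, such a cell contains at least $n\tau^2/4\ge\frac94d\log2>d$ samples, and therefore belongs to $\hT$. Conversely, $\hD_I\ge\tau$ implies $\Delta_I\ge\tau/2$. Thus
\[
\calT(2\tau)\subseteq\hT\subseteq\calT(\tau/2)\cup\{\text{root}\}.
\]
The first inclusion and Lemma~\ref{lem:bias} bound the bias:
\[
\|f-f_{\hLam}\|^2\le\frac{8B_0}{2-p}\,|f|_{\BS}^p\tau^{2-p}.
\]
The second inclusion and Definition~\ref{def:B} bound the variance:
\[
\sum_{I\in\hLam}\|f_I-\hf_I\|^2\le\amax\bigl(1+\#\calT(\tau/2)\bigr)\frac{\tau^2}{4}\le\amax\bigl(\tau^2+|f|_{\BS}^p\tau^{2-p}\bigr).
\]
Insert both bounds in \eqref{eq:bv}. Since $1-p/2=2s/(2s+d)$ and $\log n/n\le1$, we obtain $\|f-\hf_{\hLam}\|^2\le r^2(\log n/n)^{2s/(2s+d)}$, which proves (a).

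For (b), take $\nu=1$. The squared error never exceeds $4$, so the exceptional event contributes at most $4C/n\le8C(\log n/n)^{2s/(2s+d)}$ to the expectation.\hfill$\blacksquare$

\subsection{Basic inequalities}\label{sec:basic}

The first inequality is a form of Bernstein's. The second is deterministic, and is the only step that involves principal components.

\begin{lemma}\label{lem:bern}
Let $Z=Z(x,y)$ take values in a Euclidean space. Suppose that $\EE\|Z\|^k\le k!\,L^k\mu^2$ for all integers $k\ge2$, where $L>0$ and $\mu\ge0$. Then, for every $\ep>0$,
\[
\PP\bigl\{\|\hE Z-\EE Z\|>L\ep\max\{\mu,\ep\}\bigr\}\le2e^{-n\ep^2/20}.
\]
\end{lemma}

\begin{lemma}\label{lem:lip}
Let $M=1$, and let $\gamma$ and $Z_I$ be as in \eqref{eq:const} and \eqref{eq:Z}. For every cell and every sample,
\[
\sup_I|f_I-\hf_I|\le\frac{120}{\gamma^2}\,\frac{\|\hE Z_I-\EE Z_I\|}{\rho(I)} .
\]
\end{lemma}

\begin{thebibliography}{99}
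\small

\bibitem[Allard et~al.(2012)]{ACM}
W.~K. Allard, G.~Chen and M.~Maggioni. Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis. \emph{Appl. Comput. Harmon. Anal.}, 32:435--462, 2012.

\bibitem[Bickel and Li(2007)]{BL}
P.~J. Bickel and B.~Li. Local polynomial regression on unknown manifolds. \emph{IMS Lecture Notes Monogr. Ser.}, 54:177--186, 2007.

\bibitem[Binev et~al.(2005)]{BCDDT}
P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore and V.~Temlyakov. Universal algorithms for learning theory. Part I: Piecewise constant functions. \emph{J. Mach. Learn. Res.}, 6:1297--1321, 2005.

\bibitem[Binev et~al.(2007)]{BCDD}
P.~Binev, A.~Cohen, W.~Dahmen and R.~DeVore. Universal algorithms for learning theory. Part II: Piecewise polynomial functions. \emph{Constr. Approx.}, 26:127--152, 2007.

\bibitem[Brutti(2008)]{Br}
P.~Brutti. Warped wavelet and vertical thresholding. arXiv:0801.3319, 2008.

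\bibitem[Cecini et~al.(2019)]{CDR}
E.~Cecini, E.~De~Vito and L.~Rosasco. Multi-scale vector quantization with reconstruction trees. arXiv:1907.03875, 2019.

\bibitem[Donoho et~al.(1995)]{DJKP}
D.~L. Donoho, I.~M. Johnstone, G.~Kerkyacharian and D.~Picard. Wavelet shrinkage: Asymptopia? \emph{J. Roy. Statist. Soc. Ser. B}, 57:301--369, 1995.

\bibitem[Giulini(2015)]{Gi}
I.~Giulini. PAC-Bayesian bounds for principal component analysis in Hilbert spaces. arXiv:1511.06263, 2015.

\bibitem[Kittaneh(1985)]{Ki}
F.~Kittaneh. On Lipschitz functions of normal operators. \emph{Proc. Amer. Math. Soc.}, 94:416--418, 1985.

\bibitem[Kpotufe(2011)]{Kp}
S.~Kpotufe. $k$-NN regression adapts to local intrinsic dimension. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem[Liao and Maggioni(2019)]{LM}
W.~Liao and M.~Maggioni. Adaptive geometric multiscale approximations for intrinsically low-dimensional data. \emph{J. Mach. Learn. Res.}, 20, 2019. arXiv:1611.01179.

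\bibitem[Liao et~al.(2016)]{LMV16}
W.~Liao, M.~Maggioni and S.~Vigogna. Learning adaptive multiscale approximations to data and functions near low-dimensional sets. In \emph{IEEE Information Theory Workshop}, pages 226--230, 2016.

\bibitem[Liao et~al.(2021)]{LMV}
W.~Liao, M.~Maggioni and S.~Vigogna. Multiscale regression on unknown manifolds. arXiv:2101.05119, 2021.

\bibitem[Luo et~al.(2026)]{LHM}
H.~Luo, A.~Horiguchi and L.~Ma. Wavelet tree ensembles for triangulable manifolds. arXiv:2601.20254, 2026.

\bibitem[Pinelis and Sakhanenko(1986)]{PS}
I.~F. Pinelis and A.~I. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.}, 30:143--148, 1986.

\bibitem[Zwald and Blanchard(2005)]{ZB}
L.~Zwald and G.~Blanchard. On the convergence of eigenspaces in kernel principal component analysis. In \emph{Advances in Neural Information Processing Systems 18}, 2005.

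\end{thebibliography}

\appendix
\section{Additional proofs}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $m:=\lceil1/\alpha\rceil\le2/\alpha$, so that $4^{-m}\le\alpha/2$. Let $J$ lie $m$ generations below $I$, and put $R:=\theta_22^{-j(I)}$. By \ref{A4}, $\|x-c_J\|$ is at most $2^{-m}R$ on $J$ and at most $2R$ on $I$. With \ref{A5}, this gives
\[
\alpha R^2\le\operatorname{tr}\Sigma_I\le\EE\bigl[\|x-c_J\|^2\mid x\in I\bigr]\le\frac\alpha2R^2+4R^2\Bigl(1-\frac{\rho(J)}{\rho(I)}\Bigr).
\]
Hence $\rho(J)\le(1-\alpha/8)\rho(I)\le e^{-\alpha/8}\rho(I)$, and the first assertion follows by iteration. Moreover, cells of measure at least $1/n$ occur in at most $m(1+8\alpha^{-1}\log n)\le16n/\alpha^2$ generations, and each generation has at most $n$ of them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
The oracle $f_I$ approximates $f$ on $I$ at least as well as any constant, because constants are admissible fits and truncation does not increase the distance to $f$. Given a Lipschitz function $g$ on $\RR^D$, comparison with the constants $g(c_I)$ yields
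\[
\|f-f_{\Lambda_j}\|\le\|f-g\|+\operatorname{Lip}(g)\,\theta_22^{-j}.
\]
Lipschitz functions are dense in $L^2(\rho)$, so $f_{\Lambda_j}\to f$. For large $j$, the sum of the $W_I$ with $I\notin\calS$ and $j(I)<j$ telescopes to $f_{\Lambda(\calS)}-f_{\Lambda_j}$. Therefore $\sum_{I\notin\calS}W_I=f_{\Lambda(\calS)}-f$. By Definitions \ref{def:qo} and \ref{def:B},
\[
\|f-f_{\Lambda(\calS)}\|^2\le B_0\sum_{\Delta_I<\tau}\Delta_I^2\le B_0\int_0^\tau2t\,\#\calT(t)\,dt\le\frac{2B_0}{2-p}\,|f|_{\BS}^p\,\tau^{2-p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bern}]
We use the following inequality \citep[Corollary 1]{PS}. If $X_1,\dots,X_n$ are independent centered random vectors in a separable Hilbert space, and $\EE\|X_i\|^k\le\frac12k!\,vB^{k-2}$ for all $i$ and all integers $k\ge2$, then
\[
\PP\Bigl\{\Bigl\|\frac1n\sum_{i=1}^nX_i\Bigr\|>t\Bigr\}\le2\exp\Bigl(-\frac{nt^2}{2(v+Bt)}\Bigr)\qquad(t>0).
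\]
Increasing $\mu$ if necessary, assume that $\mu\ge\ep$. Since $\EE\|Z-\EE Z\|^k\le2^k\EE\|Z\|^k$, the inequality applies to $Z-\EE Z$ with $v=8L^2\mu^2$ and $B=2L$. For $t=L\ep\mu$ we have $2(v+Bt)\le20L^2\mu^2$, which gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
Let $\delta:=\|\hE Z_I-\EE Z_I\|/\rho(I)$. Since $|f_I-\hf_I|\le2$ and $\gamma\le1$, we may assume that $\delta\le\gamma/16$. Since truncation is $1$-Lipschitz, it is enough to compare the untruncated fits.

The ratio $t:=\hrho(I)/\rho(I)$ satisfies $|t-1|\le\delta\le1/16$. Write the conditional moments as
\[
z:=\frac{\EE Z_I}{\rho(I)}=(1,0,\Sigma,a,b),\qquad
\widehat z:=\frac{\hE Z_I}{\hrho(I)}=(1,\ \bar u,\ \hS+\bar u\bar u^T,\ \widehat a,\ \widehat b+\widehat a\bar u).
\]
Thus $\Sigma$ is the covariance of $u$ on $I$, $b$ is the covariance of $u$ with $y$, and $\hS,\widehat b$ are their sample versions. Each of $\|\Sigma\|_F$, $|a|$, $\|b\|$ is at most $1$, so $\|z\|\le2$ and
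\[
\|\widehat z-z\|\le\frac{\|t\widehat z-z\|+|1-t|\,\|z\|}{t}\le\frac{3\delta}{t}\le4\delta .
\]
As $\|\bar u\|\le1$ and $|\widehat a|\le1+4\delta\le2$, we deduce
\begin{equation}\label{eq:mom}
|\widehat a-a|\le4\delta,\qquad\|\bar u\|\le4\delta,\qquad\|\hS-\Sigma\|_F\le8\delta\le\gamma/2,\qquad\|\widehat b-b\|\le12\delta .
\end{equation}
For $\ell=0$ the two fits are $a$ and $\widehat a$, and we are done.

Let $\ell=1$. Let $(\lambda_i,e_i)$ and $(\widehat\lambda_k,\widehat e_k)$ be orthonormal eigensystems of $\Sigma$ and $\hS$, in decreasing order. By \ref{A5}, $\lambda_d\ge\lambda_d-\lambda_{d+1}\ge\gamma$. By Weyl's inequality, $|\widehat\lambda_k-\lambda_k|\le\|\hS-\Sigma\|_F\le\gamma/2$ for all $k$. Put $q_i:=1/\lambda_i$ for $i\le d$ and $q_i:=0$ for $i>d$, and let $Q:=\sum_iq_ie_ie_i^T$. Define $\widehat q_k$ and $\hQ$ likewise, so that $0\le q_i\le1/\gamma$ and $0\le\widehat q_k\le2/\gamma$. Principal coordinates are centered and uncorrelated, hence the two least squares fits are
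\[
g=a+\langle Qb,u\rangle,\qquad\widehat g=\widehat a+\langle\hQ\widehat b,u-\bar u\rangle .
\]
For all $i,k$ we have
\[
|q_i-\widehat q_k|\le4\gamma^{-2}|\lambda_i-\widehat\lambda_k| .
\]
Indeed, the left side equals $q_i\widehat q_k|\lambda_i-\widehat\lambda_k|$ if $i,k\le d$, and vanishes if $i,k>d$. In the remaining cases it is at most $2/\gamma$, while $|\lambda_i-\widehat\lambda_k|\ge\gamma/2$. Now
\[
e_i^T(Q-\hQ)\widehat e_k=(q_i-\widehat q_k)\,e_i^T\widehat e_k,\qquad
e_i^T(\Sigma-\hS)\widehat e_k=(\lambda_i-\widehat\lambda_k)\,e_i^T\widehat e_k .
\]
Squaring and summing over $i,k$ gives $\|Q-\hQ\|_F\le4\gamma^{-2}\|\Sigma-\hS\|_F\le32\delta/\gamma^2$. By \eqref{eq:mom},
\[
\|\hQ\widehat b-Qb\|\le\frac2\gamma\|\widehat b-b\|+\|\hQ-Q\|_F\|b\|\le\frac{56\delta}{\gamma^2}.
\]
On $I$ we have $\|u-\bar u\|\le2$, and therefore
\[
|\widehat g-g|\le|\widehat a-a|+2\|\hQ\widehat b-Qb\|+\|Qb\|\,\|\bar u\|\le4\delta+\frac{112\delta}{\gamma^2}+\frac{4\delta}{\gamma}\le\frac{120\delta}{\gamma^2}.\qedhere
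\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. It remains to verify the example.

\begin{proof}[Proof of Example \ref{ex:gap}]
Let $N\to\infty$, and consider a cell $I$ at scale $j_0$; all estimates are uniform in $I$. The cell contains $(1+o_{\PP}(1))N^3$ samples. In the coordinates $\sqrt{12}N(x-c_I)$, their covariance tends to the identity in probability. The untruncated fits on $I$ and on its four children equal $f(c_I)+o_{\PP}(1)$ uniformly, so truncation is inactive with probability tending to one. On a child $J$ the fit is ordinary least squares in a correctly specified Gaussian model with two parameters. Thus $n\|\hf_J-f\one_J\|_n^2$ and $n\|\hf_J-f\one_J\|^2$ both converge in law to $\chi_2^2$.

In the rescaled coordinates, the vertical sample variance on $I$ is $1+O_{\PP}(N^{-3})$. The horizontal one is asymptotically normal around $1$, with standard deviation of order $N^{-3/2}$. So the vertical variance is the larger with probability $1/2+o(1)$. In that case the empirical principal direction makes an angle of at least $\pi/4$ with the horizontal axis, and $\|\hf_I-f\one_I\|_n^2\ge(1+o_{\PP}(1))/(24N^3)$. Since $\tau_n=2\kappa N^{-2}\sqrt{\log N}$, it follows that $I\in\hT$ with probability at least $1/2-o(1)$.

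In the proof of Proposition~\ref{prop:main}, the bound for a cell uses $\theta_4$ only on that cell and its children. Cells at scales $j>j_0$ satisfy \ref{A5} with $\theta_4=1/2$. Hence, if $\kappa$ exceeds an absolute constant, none of them belongs to $\hT$, with probability $1-o(1)$. A given child $J$ of $I$ therefore belongs to $\hLam$ with probability at least $1/2-o(1)$. As $\PP\{\chi_2^2\ge1\}=e^{-1/2}>0.6$, for large $N$ we have both $J\in\hLam$ and $\|\hf_J-f\one_J\|^2\ge1/n$ with probability at least $1/10$. Summing over the $N$ cells at scale $j_0$ gives $\EE\|f-\hf_{\hLam}\|^2\ge N/(10n)=n^{-3/4}/10$.
\end{proof}

\end{document}
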